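# Optimal Rates for Gradient-Dominated Minimization and Least Squares over $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Hazan proved that the Frank-Wolfe method converges at the rate $1/T^2$ over strongly convex sets, such as $\ell_p$, Schatten and group-norm balls with exponents in $(1,2]$. Their proof needs only a gradient-domination inequality in place of strong convexity of the objective, so it also covers under-determined least squares. We determine how far this result can be improved, in the dimension-free sense, when the ball is known and projections are free.

For smooth, convex, gradient-dominated objectives queried at feasible points, the optimal rate is $1/T^4$, even on the Euclidean ball. For least squares with a bounded condition number, measured in the norm of the ball, the optimal rate is $1/T^{4/(2-p)}$ when the smallest exponent $p$ is below $2$. We attain it with one gradient and one linear optimization step per iteration, so projections give no advantage on this problem. On $\ell_p$ balls with $2<p<\infty$ the optimal least-squares rate is $1/T^{2p/(p-2)}$, which we attain with proximal steps. The lower bounds hold for randomized methods, in dimension polynomial in $T$. For condition numbers of at least $100$, all the bounds are also tight in the condition number, with no logarithmic factors.

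## 1. Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) minimizes a smooth convex function while accessing the feasible set only through linear optimization. Its error after $T$ iterations is $O(1/T)$ in general. Garber and Hazan (2015) improved this to $O(1/T^2)$, independently of the dimension, for strongly convex sets. Besides convexity and smoothness, their analysis asks only that the objective satisfy

$$\|\nabla f(x)\|_*^2\ \ge\ 2\alpha\Big(f(x)-\min_{\mathcal K}f\Big)\qquad\text{for all }x\in\mathcal K. \tag{1}$$

Their examples of sets are norm balls. Their example of an objective that satisfies (1) without being strongly convex is $\frac12\|Ax-b\|_2^2$, where $A$ has independent rows.

This relaxation matters outside Euclidean geometry. A function that is smooth and strongly convex with respect to the $\ell_p$ norm on $\mathbb R^n$, $p<2$, has condition number at least $n^{2/p-1}$, as one sees by averaging its Hessian over sign vectors. Least-squares objectives can satisfy (1) with constants that do not depend on $n$.

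Recent lower bounds for strongly convex sets either concern particular FW variants or hide a specially built set behind the linear oracle. They do not limit a general method that works on a known $\ell_p$ ball. We therefore ask: what is the best possible rate for the sets and objectives of Garber and Hazan, and does reaching it require projections?

We show that under (1) no first-order method has a dimension-free linear rate, and that the optimal exponent is $4$. For least squares the optimal exponent depends on the ball:

$$\gamma(p)=\frac{2\max\{p,2\}}{|p-2|}.$$

It tends to $4$ as $p\to1$, equals $8$ at $p=3/2$, and is infinite only at $p=2$. For $p<2$ it is attained by a FW-type method. Garber and Hazan close their paper by asking for linear optimization-based methods that match optimal projection-based ones. Our results give such a method for their regression problem.

### 1.1 Related Work

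Levitin and Polyak (1966) proved that FW converges linearly over strongly convex sets when the gradient is bounded away from zero. Beck and Teboulle (2004) proved a linear rate for least squares with an interior solution. Kerdreux et al. (2021) extended the analysis of Garber and Hazan to uniformly convex sets, which include $\ell_p$ balls with $p>2$. Abernethy et al. (2018) observed that a step regularized by the squared gauge of the set costs one linear optimization, and obtained the rate $1/T^2$ in this way. Our algorithm uses their observation.

Halbey et al. (2026) showed that $1/T^2$ is tight for FW with short steps or line search. Grimmer and Liu (2026) and Pokutta (2026a,b) showed that $1/T^4$ is the optimal rate for strongly convex objectives over an *unknown* Euclidean strongly convex set. Their hard instances become easy once projections are allowed. In our lower bounds the set is known, and only the objective is hidden. Our upper bound for $p<2$ is faster than $1/T^4$ because it also uses the uniform smoothness of the ball.

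Lower bounds for smooth minimization over norm balls, without (1), appear in (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015). For Euclidean linear systems, Nemirovski (1992) treats deterministic methods, and Dereziński et al. (2026) and Shamir (2026) treat randomized ones. In that setting a bounded condition number gives a linear rate. Diakonikolas and Guzmán (2021) study smooth objectives with a uniformly convex penalty of given weight. In our problem that weight corresponds to the multiplier of the constraint, which is unknown and may be arbitrarily small. Table 1 compares the rates.

| Reference | Feasible set | Objective | Methods | Rate |
|---|---|---|---|---|
| Garber & Hazan | strongly convex | satisfies (1) | FW | $O(T^{-2})$ |
| Halbey et al. | Euclidean ball | strongly convex | FW, short steps or line search | $\Omega(T^{-2})$ |
| Grimmer & Liu; Pokutta | unknown, strongly convex | strongly convex | linear oracle | $\Theta(T^{-4})$ |
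| Theorem 1 | known ball, $p\le2$ | satisfies (1) | first-order, feasible queries | $\Theta(T^{-4})$ |
| Theorems 2, 3 | known ball, $p<2$ | least squares | matrix-vector; attained with a linear oracle | $\Theta(T^{-4/(2-p)})$ |
| Theorems 3, 4 | known $\ell_p$ ball, $p>2$ | least squares | matrix-vector | $\Theta(T^{-2p/(p-2)})$ |

*Table 1. Dimension-free rates at a fixed condition number (at least $100$ in the last three rows). All objectives are smooth and convex.*

## 2. Preliminaries

### 2.1 Balls and Objectives

Throughout, $\mathcal K$ is the unit ball of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For a ball of radius $r$, all error bounds are multiplied by $r^2$. We write $h(x)=f(x)-\min_{\mathcal K}f$. The linear oracle $\mathcal O_{\mathcal K}(g)$ returns a minimizer of $g\cdot x$ over $\mathcal K$.

**Definition 1 (standard ball).** A *standard ball* is an $\ell_p$ or Schatten-$p$ ball with $p\in(1,2]$, or a group $\ell_{s,s'}$ ball with $s,s'\in(1,2]$. The group norm is the $\ell_{s'}$ norm of the $\ell_s$ norms of the rows, and for it we set $p=\min\{s,s'\}$.

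We also consider $\ell_p$ balls with $2<p<\infty$. In all cases $1/p+1/q=1$, $\bar p=\max\{p,2\}$ and $\underline p=\min\{p,2\}$. The letters $c,C$ denote positive constants that depend only on the exponents of the norm.

**Definition 2 (gradient-dominated objective).** A differentiable convex $f$ is *$(\alpha,\beta)$-dominated* if it satisfies (1) and is $\beta$-smooth, that is, $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac\beta2\|y-x\|^2$ on $\mathcal K$.

**Definition 3 (least-squares objective).** The function $f(x)=\frac12\|Ax-b\|_2^2$ is an *$(\alpha,\beta)$-least-squares objective* if

$$\alpha\|y\|_2^2\le\|A^\top y\|_*^2\le\beta\|y\|_2^2\qquad\text{for all }y.$$

Such an objective is $(\alpha,\beta)$-dominated for every $b$. We assume $0<\alpha\le\beta$ and write $\kappa=\beta/\alpha$. Methods know $\mathcal K$, $\alpha$ and $\beta$, and must return a point of $\mathcal K$.

### 2.2 Geometry of the Balls

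Let $\omega(x)=\|x\|^{\bar p}/\bar p$, and let $B(u,z)=\omega(u)-\omega(z)-\nabla\omega(z)\cdot(u-z)$ be its Bregman divergence.

For a standard ball, $\omega$ is $\nu$-strongly convex with respect to $\|\cdot\|$. Here $\nu=p-1$ for $\ell_p$ and Schatten norms, and $\nu=\frac{(s-1)(s'-1)}{s+s'-2}$ for group norms (Kakade et al., 2012; Garber & Hazan, 2015). For $\ell_p$ with $p>2$ we have $B(u,z)\ge c_p\|u-z\|_p^p$ with $c_p=2^{2-p}/p$. This follows by integrating the scalar inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$.

If $\Phi-\Lambda\omega$ is convex and differentiable and $u$ minimizes $\Phi$ over $\mathcal K$, then first-order optimality gives

$$\Phi(u')\ge\Phi(u)+\Lambda B(u',u)\qquad\text{for all }u'\in\mathcal K. \tag{2}$$

The next lemma expresses the uniform smoothness of the balls. It is proved in the appendix.

**Lemma 1.** *Let $(\theta,\Gamma)=(2/q,16)$ for a standard ball, and $(\theta,\Gamma)=(1,2(p-1))$ for an $\ell_p$ ball with $p>2$. For all $x,z\in\mathcal K$,*

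$$\|\nabla\omega(x)-\nabla\omega(z)\|_*^2\le\Gamma B(x,z)^\theta.$$

The lower bounds use Dvoretzky's theorem for $\ell_q$ (Figiel et al., 1977).

**Lemma 2.** *For $d\ge1$, $\varepsilon\in(0,\frac12]$ and $n\ge(d/\varepsilon)^C$ there is a matrix $Q\in\mathbb R^{d\times n}$ with $(1-\varepsilon)\|y\|_2\le\|Q^\top y\|_q\le\|y\|_2$ for all $y$.*

By duality, $\|Qx\|_2\le\|x\|_p$, and every $u$ has a preimage under $Q$ of $\ell_p$ norm at most $\|u\|_2/(1-\varepsilon)$.

### 2.3 Our Results

For $\gamma>2$ define

$$R_\gamma(T)=\min\left\{\frac\beta{T^2},\ \alpha\Big(\frac{\sqrt\kappa}{T}\Big)^{\gamma}\right\}.$$

"High dimension" means that the length of the vectors, or each side of the matrices, is at least $(2T)^C$.

**Theorem 1.** *Let $\mathcal K$ be a standard ball and $T\ge1$.*

*(a) There is a deterministic proximal method that evaluates $T$ gradients at points of $\mathcal K$ and has error at most $CR_4(T)$ on every $(\alpha,\beta)$-dominated objective.*

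*(b) Let $\kappa\ge100$. In high dimension, every randomized method that queries values and gradients at $T$ points of $\mathcal K$ has expected error at least $cR_4(T)$ on some $(\alpha,\beta)$-dominated objective.*

For $T\ge\sqrt\kappa$ we have $R_4(T)=\beta^2/(\alpha T^4)$. The bound of Garber and Hazan in this notation is $O(\beta^2/(\alpha T^2))$.

**Theorem 2.** *Let $\mathcal K$ be a standard ball with $p<2$, and let $T\ge1$. Let $f$ be an $(\alpha,\beta)$-least-squares objective, or a $\beta$-smooth and $\alpha$-strongly convex function. There is a deterministic method with error at most $CR_{4/(2-p)}(T)$ that uses $T$ gradients, $T$ calls to $\mathcal O_{\mathcal K}$, and no other access to $\mathcal K$.*

**Theorem 3.** *Let $\mathcal K$ be a standard ball with $p<2$ or an $\ell_p$ ball with $2<p<\infty$. Let $\kappa\ge100$ and $T\ge1$. In high dimension, every randomized method that knows $b$ and computes $T$ products of $A$ or $A^\top$ with arbitrary vectors has expected error at least $cR_{\gamma(p)}(T)$ on some $(\alpha,\beta)$-least-squares objective.*

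**Theorem 4.** *Let $\mathcal K$ be an $\ell_p$ ball with $2<p<\infty$, and let $T\ge2$. There is a deterministic proximal method that uses $T$ gradients and has error at most $CR_{2p/(p-2)}(T)$ on every $(\alpha,\beta)$-least-squares objective.*

A gradient costs two products. So for $p\ne2$, $\kappa\ge100$ and $\epsilon\le c\alpha$, the dimension-free number of products needed to solve least squares over an $\ell_p$ ball to error $\epsilon$ is

$$\Theta\Big(\sqrt\kappa\,(\alpha/\epsilon)^{\frac{|p-2|}{2\max\{p,2\}}}\Big).$$

It suffices to prove the lower bounds for $\ell_p$ balls. Extracting the diagonal maps a Schatten ball onto an $\ell_p$ ball, and extracting a suitable row or column does the same for a group ball. The adjoints of these maps are isometries. Composing an objective with them therefore preserves $\alpha$, $\beta$ and the optimal value, and a method for the matrix ball yields one for the $\ell_p$ ball.

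## 3. Proof of Theorem 1

### 3.1 The Upper Bound

On a strongly convex set, the midpoint of a long chord lies deep inside the set. Inequality (1) then lets us descend from the midpoint to a minimizer without reaching the boundary. This forces quartic growth.

**Lemma 3.** *Let $\mathcal K$ be a standard ball and let $f$ be $(\alpha,\beta)$-dominated. If $x\in\mathcal K$ is at distance $\rho$ from the set of minimizers, then $h(x)\ge\alpha\nu^2\rho^4/128$.*

*Proof.* Let $m$ be the midpoint of $x$ and a nearest minimizer. Then $h(m)\le h(x)/2$, and $m$ is at distance at least $\rho/2$ from every minimizer. Strong convexity of $\omega$ gives $\|m\|\le1-\nu\rho^2/8$.

Let $u$ minimize $\sqrt{h(u)}+\frac{\sqrt\alpha}2\|u-m\|$ over $\mathcal K$. Comparing with $m$ gives $\|u-m\|\le\sqrt{2h(x)/\alpha}$. If the claim fails, then $\|u-m\|<\nu\rho^2/8\le\rho/4$. Thus $u$ is an interior point and $h(u)>0$. Optimality of $u$ gives $\|\nabla\sqrt h(u)\|_*\le\sqrt\alpha/2$, that is, $\|\nabla f(u)\|_*^2\le\alpha h(u)$. This contradicts (1). ∎

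*Proof of Theorem 1(a).* Run the accelerated method of Nesterov (2005, Theorem 2) from $x$, with the prox-function $\omega(\cdot-x)$. After $N$ gradients at feasible points its error is at most $2\beta\rho^2/(\nu N^2)$. From $x=0$ this gives the bound $C\beta/T^2$, and a single step gives error at most $2\beta/\nu$.

For the other bound, take that single step and then restart repeatedly, as in (Nemirovski & Nesterov, 1985). By Lemma 3, an error bound $\epsilon\le2\beta/\nu$ is halved by a run of length $C\sqrt\kappa(\alpha/\epsilon)^{1/4}$. These lengths grow geometrically, so $T$ gradients give error at most $C\alpha(\sqrt\kappa/T)^4$. ∎

### 3.2 The Lower Bound

We make the gradient have size at least $\lambda$ everywhere on $\mathcal K$. Then (1) holds automatically wherever the error is $O(\lambda^2)$. Such points fill a cap of radius about $\sqrt\lambda$, in which we place a smoothed maximum of hidden linear functions (Nemirovski & Yudin, 1983; Guzmán & Nemirovski, 2015). An additional penalty enforces (1) on the rest of the ball without revealing the hidden directions. Randomization is handled as in (Woodworth & Srebro, 2016).

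*Proof of Theorem 1(b).* Put $N=T+1$, $L=\min\{N,\sqrt\kappa/10\}\ge1$ and

$$\lambda=\frac{L^2}{32N^2},\qquad\zeta=\frac\lambda{16},\qquad a=\sqrt{\zeta/N},\qquad\delta=\frac a{2N}.$$

Note that $L^2a\delta=\lambda^2$. For $\xi\in\mathbb R^N$ let

$$g(\xi)=\max_{y\ge0,\ \sum_jy_j\le1}\Big\{\sum_{j}y_j(a-j\delta-\xi_j)-\frac\delta4\|y\|_2^2\Big\},\qquad P(\xi)=\frac12\sum_j(-\xi_j-a)_+^2.$$

Let $V=(v_1,\dots,v_N)$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $(u_0,w)\in\mathbb R\times\mathbb R^d$ define

$$F(u_0,w)=\tfrac12(1+\lambda-u_0)^2+L^2(\delta g+P)(V^\top w).$$

The objective is $f(x)=F(Qx)$, where $Q$ is given by Lemma 2 with $d+1$ rows and $\varepsilon=\zeta$.

*The parameters of $f$.* The function $g$ is convex and $(2/\delta)$-smooth, so $F$ and $f$ are convex and $3L^2$-smooth. All entries of $\nabla g$ and $\nabla P$ are nonpositive, so the two gradients cannot cancel. Hence

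$$\|\nabla F\|_2^2\ge(1+\lambda-u_0)^2+2L^2P.$$

Also $0\le g\le2a+\sqrt{2P}$, which gives $\delta g\le3a\delta+P$. For $u_0\le1$ it follows that

$$0\le F\le\tfrac12(1+\lambda-u_0)^2+3\lambda^2+2L^2P\le4\|\nabla F\|_2^2.$$

Since $\|\nabla f\|_q\ge\frac12\|\nabla F\|_2$, the function $f$ is $(\frac1{32},3L^2)$-dominated.

*The optimal value.* The point $(1-2\zeta,\ a\sum_jv_j)$ has squared norm $(1-2\zeta)^2+\zeta\le(1-\zeta)^2$, so it lies in $Q\mathcal K$. At this point $g=P=0$. Therefore

$$\min_{\mathcal K}f\le\tfrac12(\lambda+2\zeta)^2=\tfrac12\lambda^2+\tfrac{17}{128}\lambda^2.$$

*What the queries reveal.* Define $F_i$ like $F$, using only the indices $j\le i$. Suppose $|\xi_j|<\delta/4$ for all $j\ge i$. Then the terms of $P$ with $j>i$ vanish. The maximizer in $g$ also has $y_j=0$ for $j>i$, because moving mass from $y_j$ to $y_i$ would increase the maximand at rate

$$(j-i)\delta+\xi_j-\xi_i-\tfrac\delta2(y_i-y_j)>0.$$

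So $F=F_i$ on this open set.

Fix the random seed of the method, and regard its output as query number $N$. Consider the run in which query $i$ is answered using $F_i$. Let $w_i$ be the $w$-part of the image of that query under $Q$. It has norm at most $1$ and depends only on $v_1,\dots,v_{i-1}$. Thus $\mathbb E(v_j\cdot w_i)^2\le1/(d-N)$ for $j\ge i$.

Take $d=N+\lceil32N^2/\delta^2\rceil$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $|v_j\cdot w_i|<\delta/4$ for all $j\ge i$. On this event the run coincides with the true one. Choosing $y$ to be the last coordinate vector shows that at the output $g\ge a/2-\delta/2\ge3a/8$, and so $f\ge\frac12\lambda^2+\frac38\lambda^2$. The expected error is therefore at least $\lambda^2/10$.

Finally, multiply $f$ by $\beta/(3L^2)$. The result is $(\alpha,\beta)$-dominated because $96L^2\le\kappa$. The expected error becomes at least $c\beta L^{-2}(L/N)^4$, which is at least $cR_4(T)$ for either value of $L$. Averaging over the seed gives one frame $V$ for which this bound holds. Since $1\le L\le N$, all dimensions are polynomial in $T$. ∎

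## 4. Proof of Theorem 2

The method takes Bregman proximal steps, in the manner of Bregman iteration (Osher et al., 2005). The objective may be flat in most directions, so it does not control the distance to a solution. However, the gradients of $\omega$ at the proximal centers stay in a subspace $W$ along which $f$ does grow quadratically. We show that this suffices to contract the Bregman divergence.

### 4.1 The Outer Iteration

This subsection applies both to standard balls and to $\ell_p$ balls with $p>2$.

**Lemma 4.** *Let $f$ be either type of objective in Theorem 2. There are a subspace $W$ containing all gradients of $f$, and a minimizer $x^*$ with $\nabla\omega(x^*)\in W$, such that*

$$g\cdot(x-x^*)\le\|g\|_*\sqrt{2h(x)/\alpha}\qquad\text{for all }g\in W,\ x\in\mathcal K. \tag{3}$$

*Proof.* For strongly convex $f$, let $W$ be the whole space. For least squares, let $W$ be the range of $A^\top$. Take any minimizer, and let $x^*$ be the point of least norm in its coset modulo $\ker A$. Then $x^*$ is feasible and optimal, and $\nabla\omega(x^*)\in(\ker A)^\perp=W$. First-order optimality gives $h(x)\ge\frac12\|A(x-x^*)\|_2^2$. For $g=A^\top y$ we have $\|y\|_2\le\|g\|_*/\sqrt\alpha$, so (3) follows from Cauchy-Schwarz. ∎

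The minimizer of $\omega(u)-G\cdot u$ over $\mathcal K$ is

$$u=\min\big\{1,\|G\|_*^{1/(\bar p-1)}\big\}\,\mathcal O_{\mathcal K}(-G),\qquad\text{and}\qquad\nabla\omega(u)=\frac{G}{\max\{1,\|G\|_*\}}. \tag{4}$$

To see this, optimize first over the direction of $u$ and then over its norm.

**Definition 4.** A pair $x,z^+\in\mathcal K$ is a *$(\mu,\eta)$-step from $z\in\mathcal K$* if there is an affine function $\ell$, with slope in $W$ and $\ell\le f$ on $\mathcal K$, such that $z^+$ minimizes $\ell+\frac98\mu B(\cdot,z)$ over $\mathcal K$ and

$$f(x)+\mu B(x,z)\le\ell(z^+)+\tfrac98\mu B(z^+,z)+\eta.$$

**Lemma 5.** *Let $\nabla\omega(z)\in W$ and let $(x,z^+)$ be a $(\mu,\eta)$-step from $z$. Write $V=B(x^*,z)$ and $V^+=B(x^*,z^+)$. Then $\nabla\omega(z^+)\in W$, $h(x)\le\frac98\mu V+\eta$, and*

$$\tfrac12h(x)+\mu V^+\le\tfrac18\mu V+\frac{\Gamma\mu^2}\alpha V^\theta+\eta. \tag{5}$$

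*Proof.* The first claim is (4) with $G=\nabla\omega(z)-\frac8{9\mu}\nabla\ell$. Applying (2) with $u'=x^*$, and using $\ell(x^*)\le f(x^*)$, gives

$$h(x)+\mu B(x,z)\le\tfrac98\mu(V-V^+)+\eta. \tag{6}$$

This proves the second claim.

Let $\Delta=\nabla\omega(z)-\nabla\omega(x^*)\in W$. Expanding the definitions gives $B(x,z)=V+B(x,x^*)-\Delta\cdot(x-x^*)$. By (3),

$$\mu B(x,z)\ge\mu V-\mu\|\Delta\|_*\sqrt{2h(x)/\alpha}\ge\mu V-\tfrac12h(x)-\frac{\mu^2}\alpha\|\Delta\|_*^2.$$

Substituting in (6) and applying Lemma 1 gives (5). ∎

**Lemma 6.** *Start from $z_0=0$. In phase $k=0,1,\dots$ put $v_k=2^{-k}$ and $\mu_k=\alpha v_k^{1-\theta}/(8\Gamma)$, and take a $(\mu_k,\mu_kv_k/4)$-step $(\hat x_k,z_{k+1})$ from $z_k$. Then $h(\hat x_k)\le\alpha v_k^{2-\theta}$ for all $k$.*

*Proof.* We show by induction that $\nabla\omega(z_k)\in W$ and $B(x^*,z_k)\le v_k$. Both hold for $k=0$. If they hold for $k$, the right side of (5) is at most $\mu_kv_k(\frac18+\frac18+\frac14)=\mu_kv_k/2$. Hence $B(x^*,z_{k+1})\le v_{k+1}$ and $h(\hat x_k)\le\mu_kv_k\le\alpha v_k^{2-\theta}$. ∎

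### 4.2 Implementing a Step with the Linear Oracle

Now let $\mathcal K$ be a standard ball, and write $S_t=t(t+1)/2$. The inner loop below is accelerated dual averaging for a composite objective (Nesterov, 2005; Tseng, 2008). By (4), each of its iterations needs one linear optimization.

> **Algorithm 1**
>
> 1. Set $z\gets0$ and $g\gets0$.
> 2. For $k=0,1,\dots$:
>    - Set $\mu\gets\mu_k$, $N\gets\lceil\sqrt{32\beta/(\nu\mu)}\,\rceil$, $x_0\gets z$ and $u_0\gets z$.
>    - For $t=1,\dots,N$:
>      - $y_t\gets x_{t-1}+\frac2{t+1}(u_{t-1}-x_{t-1})$
>      - $G_t\gets g-\frac1{\mu(S_t+S_N/8)}\sum_{j\le t}j\nabla f(y_j)$
>      - $o_t\gets\mathcal O_{\mathcal K}(-G_t)$ and $u_t\gets\min\{1,G_t\cdot o_t\}\,o_t$
>      - $x_t\gets x_{t-1}+\frac2{t+1}(u_t-x_{t-1})$
>    - Output $\hat x_k\gets x_N$. Set $z\gets u_N$ and $g\gets G_N/\max\{1,G_N\cdot o_N\}$.

Since $G_t\cdot o_t=\|G_t\|_*$, Eq. (4) shows that the algorithm maintains $g=\nabla\omega(z)$.

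**Lemma 7.** *For any $\mu>0$, the pair $(x_N,u_N)$ computed by the inner loop is a $(\mu,0)$-step from $z$.*

*Proof.* Let $\ell_t$ be the linearization of $f$ at $y_t$, let $\phi=\mu B(\cdot,z)$, and let

$$\Psi_t=\tfrac18S_N\phi+\sum_{j\le t}j(\ell_j+\phi).$$

By (4), $u_t$ minimizes $\Psi_t$ over $\mathcal K$. We prove by induction that $\Psi_t(u_t)\ge S_t(f+\phi)(x_t)$. Both sides vanish at $t=0$.

The choice of $N$ gives $S_N\mu\nu/16\ge\beta$. By (2), the induction hypothesis and convexity,

$$\begin{aligned}\Psi_t(u_t)&\ge S_{t-1}(f+\phi)(x_{t-1})+t(\ell_t+\phi)(u_t)+\beta\|u_t-u_{t-1}\|^2\\&\ge S_t(\ell_t+\phi)(x_t)+\beta\|u_t-u_{t-1}\|^2.\end{aligned}$$

We have $x_t-y_t=\frac t{S_t}(u_t-u_{t-1})$ and $t^2\le2S_t$. So the last term is at least $S_t\frac\beta2\|x_t-y_t\|^2$, and smoothness completes the induction. Finally, $\Psi_N/S_N=\ell+\frac98\phi$ with $\ell=\sum_tt\ell_t/S_N$. ∎

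*Proof of Theorem 2.* A single inner loop from $z=0$ with $\mu=32\beta/(\nu T^2)$ takes $T$ iterations. By Lemmas 5 and 7 its error is at most $C\beta/T^2$. This proves the theorem when $T\le C\sqrt\kappa$.

For larger $T$ run Algorithm 1. Here $\theta=2/q$, so phase $k$ takes at most $C\sqrt\kappa\,v_k^{-(1/p-1/2)}$ iterations. The same bound, with a larger constant, holds for phases $0,\dots,k+1$ together. The last completed phase $k$ therefore satisfies $v_k^{1/p-1/2}\le C\sqrt\kappa/T$. By Lemma 6,

$$h(\hat x_k)\le\alpha v_k^{2/p}\le C\alpha(\sqrt\kappa/T)^{4/(2-p)}.\qquad∎$$

At $p=2$ all phases have length $O(\sqrt\kappa)$, and Algorithm 1 recovers the usual accelerated linear rate.

## 5. Proof of Theorem 3

The hard system is a chain of equations in a variable $w$, together with a slack variable $s$ that makes the matrix well conditioned. A method that has not reached the end of the chain must either leave a residual or use slack of some size $\sigma$. We position the variables so that this slack consumes about $\sigma^{\underline p}$ of the norm budget. At a constant condition number, solving the chain consumes about $(T\sigma)^{\bar p}$. The exponent $\gamma(p)$ comes from equating these two costs.

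### 5.1 A Chain of Random Rotations

We first show that randomized queries cannot move along the chain faster than one link per round. The conditioning on a Haar matrix is as in (Dereziński et al., 2026).

**Lemma 8.** *Let $k>T$, let $O_1,\dots,O_{T+1}$ be independent Haar-distributed orthogonal $k\times k$ matrices, and let $e$ be a fixed unit vector. In each of $T$ rounds, a deterministic method chooses, for every $j$, one vector to be multiplied by $O_j$ or by $O_j^\top$, and then sees all the products. If $\mathcal F$ is its transcript, then*

$$\mathbb E\,\big\|\mathbb E[O_{T+1}\cdots O_1e\mid\mathcal F]\big\|_2\le\frac{T(T+1)}{\sqrt{k-T}}.$$

*Proof.* Giving the method more information can only increase the left side. So we may assume that every query is a unit vector orthogonal to the subspace on which the requested map is already known. Round $t$ then produces, for each $j$, a pair $(a_{j,t},b_{j,t})$ with $b_{j,t}=O_ja_{j,t}$. One member of the pair is the *query* and the other is the *reply*. For fixed $j$, each of the families $(a_{j,t})_t$ and $(b_{j,t})_t$ is orthonormal.

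In each round, fix all queries first and then reveal the replies one at a time. By induction and the invariance of Haar measure, the matrices remain independent given the history, and each is uniform among the orthogonal maps consistent with its pairs. This has two consequences.

First, a reply is uniform on the sphere of a subspace of dimension at least $k-T$. Its inner product with any earlier unit vector has conditional second moment at most $1/(k-T)$.

Second, $\mathbb E[O_j\mid\mathcal F]=M_j:=\sum_tb_{j,t}a_{j,t}^\top$. The conditional expectation in the lemma therefore equals $M_{T+1}\cdots M_1e$.

Let $M_j'$ consist of those terms of $M_j$ for which $t\ge j$ and $a_{j,t}$ is the query. All these matrices are contractions, and $M'_{T+1}=0$. Replacing $M_1,M_2,\dots$ by $M_1',M_2',\dots$ in this order gives

$$\|M_{T+1}\cdots M_1e\|_2\le\|(M_1-M_1')e\|_2+\sum_{j=2}^{T+1}\|(M_j-M_j')M_{j-1}'\|_F.$$

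The square of the $j$th summand is a sum of at most $T^2$ terms $(a_{j,t}\cdot b_{j-1,t'})^2$. In each term, $b_{j-1,t'}$ is a reply from a round $t'\ge j-1$. The vector $a_{j,t}$ is either a reply, or a query from a round $t\le j-1$. In both cases the later of the two vectors is a reply. So the summand has expectation at most $T/\sqrt{k-T}$. The first term involves only inner products of replies with $e$, and obeys the same bound. ∎

### 5.2 The Hard Instance

Put $N=T+2$, $L=\min\{N,\sqrt\kappa/10\}\ge1$ and $\tau=N/L\ge1$. Define $\sigma\in(0,1)$ and $\zeta$ by

$$\zeta=(\sigma\tau)^{\bar p}=\sigma^{\underline p}/256.$$

Thus $\sigma^2=c\,\tau^{-\gamma(p)}$. Put

$$\lambda=\sigma^{2-\underline p},\qquad\rho=\sigma\sqrt N,\qquad\varepsilon=\zeta/(1+\rho).$$

Choose the least $k>T$ for which the bound in Lemma 8 is at most $\rho/(2L)$. With the matrices of that lemma, let $e_1=e$ and $e_{j+1}=O_je_j$. For $w=(w_1,\dots,w_N)\in\mathbb R^{Nk}$ define

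$$(Dw)_1=w_1,\qquad(Dw)_j=w_j-O_{j-1}w_{j-1}\quad(2\le j\le N).$$

The spectral norm of $D$ is at most $2$.

Take fixed matrices $Q$ and $Q'$ from Lemma 2, with $1+Nk$ and $Nk$ rows respectively. Split the variable as $x=(x',x'')$, and write $(u_0,u)=Qx'$ and $v=Q'x''$. The chain and slack variables are

$$(w,s)=(u,v)\ \text{ if }p<2,\qquad(w,s)=(v,u)\ \text{ if }p>2.$$

With $\hat e=(e_1,0,\dots,0)$, the instance is

$$Ax=(u_0,\ LDw+s),\qquad b=(1+\lambda,\ \rho\hat e).$$

Since $1\le L,\tau\le N$, all dimensions are polynomial in $T$.

**Lemma 9.** *This is a $(\frac14,10L^2)$-least-squares objective, and $\min_{\mathcal K}f\le\frac12\lambda^2+\frac1{64}\sigma^2$.*

*Proof.* The vector $A^\top(y_0,y)$ is obtained by applying $Q^\top$ and $Q'^\top$ to two vectors whose squared Euclidean norms sum to $y_0^2+\|y\|_2^2+L^2\|D^\top y\|_2^2$. On $\mathbb R^2$ the $\ell_q$ and $\ell_2$ norms differ by a factor of at most $\sqrt2$. So the ratio $\|A^\top(y_0,y)\|_q^2/\|(y_0,y)\|_2^2$ lies between $(1-\varepsilon)^2/2\ge\frac14$ and $2(1+4L^2)\le10L^2$.

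Next take $u_0=1-\zeta$, $w=\frac\rho L(e_1,\dots,e_N)$ and $s=0$. Then $LDw=\rho\hat e$ and $\|w\|_2^{\bar p}=(\sigma\tau)^{\bar p}=\zeta$. Hence $u_0^{\bar p}+\|w\|_2^{\bar p}\le1$. In both cases this means that $\|(u_0,u)\|_2^p+\|v\|_2^p\le1$.

By Lemma 2, $1-\varepsilon$ times this point is the image of some $x\in\mathcal K$. That $x$ satisfies $\|Ax-b\|_2\le\lambda+\zeta+\varepsilon(1+\rho)=\lambda+2\zeta$. The claim follows from $\lambda\zeta=\sigma^2/256$ and $\zeta\le\sigma/256$. ∎

*Proof of Theorem 3.* Fix the random seed of the method, and let $x\in\mathcal K$ be its output. We have $\|(u_0,u)\|_2^p+\|v\|_2^p\le1$. In both cases this implies $|u_0|^{\underline p}+\|s\|_2^{\underline p}\le1$, and hence $1-u_0\ge\frac12\|s\|_2^{\underline p}$. Writing $r=LDw+s-\rho\hat e$, we obtain

$$f(x)\ge\tfrac12\lambda^2+\tfrac12\lambda\|s\|_2^{\underline p}+\tfrac12\|r\|_2^2. \tag{7}$$

Let $\bar e=(e_1,\dots,e_N)/\sqrt N$, a unit vector. The sum defining $\bar e\cdot Dw$ telescopes to $e_N\cdot w_N/\sqrt N$. Therefore

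$$\|s\|_2+\|r\|_2\ge\bar e\cdot(s-r)=\frac{\rho-L\,e_N\cdot w_N}{\sqrt N}.$$

A product with $A$ or $A^\top$ can be simulated by one round of Lemma 8. The vector $w_N$ is determined by the transcript and has norm at most $1$. So $\mathbb E[e_N\cdot w_N]\le\rho/(2L)$, and $\mathbb E\|s\|_2+\mathbb E\|r\|_2\ge\sigma/2$.

One of these two expectations is at least $\sigma/4$. By (7), Jensen's inequality and the choice of $\lambda$,

$$\mathbb Ef(x)\ge\tfrac12\lambda^2+\tfrac1{32}\sigma^2.$$

Lemma 9 now gives $\mathbb Eh(x)\ge\sigma^2/64$.

Finally, multiply $A$ and $b$ by $\sqrt{\beta/(10L^2)}$. This gives an $(\alpha,\beta)$-least-squares objective, because $40L^2\le\kappa$. The expected error becomes at least $c\beta L^{-2}(L/N)^{\gamma(p)}\ge cR_{\gamma(p)}(T)$. Averaging over the seed gives one choice of the matrices $O_j$ for which this bound holds. ∎

**Remark.** Garber and Hazan state their least-squares example in terms of the eigenvalues of $AA^\top$. The obstruction persists in that Euclidean formulation. Let $\mathcal K$ be the group $\ell_{2,p}$ ball of matrices with two rows, where $p<2$. Its norm is within a factor $\sqrt2$ of the Frobenius norm, so it is strongly convex in the Euclidean sense with a dimension-free parameter. Read $(u_0,u)$ and $v$ directly from the two rows, and take $L=1$. Then the spectrum of $AA^\top$ lies in $[1,5]$, and the same proof gives expected error at least $cT^{-4/(2-p)}$.

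## 6. Extension to $\ell_p$ Balls with $p>2$

We now prove Theorem 4. Section 4.1 still applies, but Lemma 7 does not, because $\omega$ is not strongly convex. We replace the inner loop by an optimistic method with iterate averaging (Cutkosky, 2019; Joulani et al., 2020) and a diagonal regularizer in the style of AdaGrad (Duchi et al., 2011). The quadratic form of $f$ enters through a Gaussian moment bound on the accumulated gradient differences.

**Lemma 10.** *Let $\mathcal K$ be an $\ell_p$ ball with $p>2$, and let $f$ be an $(\alpha,\beta)$-least-squares objective. For any $z\in\mathcal K$, $\mu>0$ and $N\ge1$, one can compute with $N+1$ gradients a $(\mu,\eta)$-step from $z$ with*

$$\eta=C\mu\Big(\frac\beta{\mu N^2}\Big)^{p/(p-2)}.$$

*Proof.* Let $\phi=\mu B(\cdot,z)$, $\Lambda=\mu S_N/16$, $x_0=z$ and $\Psi_0=\Lambda B(\cdot,z)$. For $t=1,\dots,N$ compute

$$u_t=\arg\min_{u\in\mathcal K}\big\{\Psi_{t-1}(u)+t\,\nabla f(x_{t-1})\cdot u+t\,\phi(u)\big\},\qquad x_t=\frac{S_{t-1}x_{t-1}+tu_t}{S_t}.$$

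Let $\ell_t$ be the linearization of $f$ at $x_t$, and put

$$\delta_t=t\big(\nabla f(x_t)-\nabla f(x_{t-1})\big),\qquad s_{t,i}=\Big(\sum_{j\le t}\delta_{j,i}^2\Big)^{1/2},\qquad d_{t,i}=\Lambda^{q-1}s_{t,i}^{2-q},$$

with $s_{0,i}=d_{0,i}=0$. The next model is

$$\Psi_t(u)=\Lambda B(u,z)+\sum_id_{t,i}(u-z)_i^2+\sum_{j\le t}j(\ell_j+\phi)(u).$$

We bound $\min_{\mathcal K}\Psi_N$ from both sides.

*From below.* Let $u\in\mathcal K$ and $\xi=u-u_t$. The weights $d_{t,i}$ are nondecreasing in $t$. So optimality of $u_t$ gives

$$\Psi_t(u)\ge\Psi_{t-1}(u_t)+t(\ell_t+\phi)(u_t)+\sum_i\big(\delta_{t,i}\xi_i+\Lambda c_p|\xi_i|^p+d_{t-1,i}\xi_i^2\big).$$

Terms with $\delta_{t,i}=0$ are nonnegative. For the others, minimize over $\xi_i$, keeping the quadratic term if $s_{t-1,i}\ge|\delta_{t,i}|$ and the $p$th power otherwise. Since $\max\{s_{t-1,i},|\delta_{t,i}|\}\ge s_{t,i}/\sqrt2$, the $i$th term is at least $-C\Lambda^{1-q}\delta_{t,i}^2s_{t,i}^{q-2}$. Concavity of $y\mapsto y^{q/2}$ gives $\delta_{t,i}^2s_{t,i}^{q-2}\le\frac2q(s_{t,i}^q-s_{t-1,i}^q)$. Summing over $t$, and writing $\rho=\|u_1-z\|_p$, we get

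$$\min_{\mathcal K}\Psi_N\ge\Lambda c_p\rho^p+\sum_tt(\ell_t+\phi)(u_t)-C\Lambda^{1-q}\|s_N\|_q^q. \tag{8}$$

Let $w_t=tA(x_t-x_{t-1})$, so that $\delta_t=A^\top w_t$, and let $Z=\sum_t\|w_t\|_2^2$. Since $f$ is quadratic,

$$t\ell_t(u_t)=S_tf(x_t)-S_{t-1}f(x_{t-1})+\frac{t-1}{4t}\|w_t\|_2^2.$$

Using $\|w_1\|_2^2\le\beta\rho^2$ and the convexity of $\phi$, we obtain

$$\sum_tt(\ell_t+\phi)(u_t)\ge S_N(f+\phi)(x_N)+\tfrac18Z-\tfrac18\beta\rho^2. \tag{9}$$

*From above.* Since $\frac{2-q}q+\frac2p=1$, Young's inequality gives

$$d_{N,i}(u-z)_i^2\le\Lambda c_p|(u-z)_i|^p+C\Lambda^{1-q}s_{N,i}^q.$$

Let $\ell=\sum_tt\ell_t/S_N$. Because $2\Lambda=\mu S_N/8$, it follows that

$$\Psi_N\le S_N\big(\ell+\tfrac98\phi\big)+C\Lambda^{1-q}\|s_N\|_q^q. \tag{10}$$

*Combining the bounds.* Let $\chi_1,\dots,\chi_N$ be independent standard Gaussians. Coordinate $i$ of $\sum_t\chi_t\delta_t$ is Gaussian with standard deviation $s_{N,i}$. As $q\le2$,

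$$\|s_N\|_q^q=\frac{\mathbb E\|A^\top\sum_t\chi_tw_t\|_q^q}{\mathbb E|\chi_1|^q}\le C(\beta Z)^{q/2}.$$

Let $z^+$ minimize $\ell+\frac98\phi$ over $\mathcal K$. By (8), (9) and (10),

$$S_N\Big[(f+\phi)(x_N)-\big(\ell+\tfrac98\phi\big)(z^+)\Big]\le\Big[C\Lambda^{1-q}(\beta Z)^{q/2}-\tfrac18Z\Big]+\Big[\tfrac18\beta\rho^2-\Lambda c_p\rho^p\Big].$$

Maximizing over $Z\ge0$ and $\rho\ge0$ bounds each bracket on the right by $C\beta(\beta/\Lambda)^{2/(p-2)}$. Dividing by $S_N$ shows that $(x_N,z^+)$ is the required step. ∎

*Proof of Theorem 4.* Take one step from $z=0$ with $N=T-1$ and $\mu=\beta/N^2$. By Lemmas 5 and 10 its error is at most $C\beta/T^2$. This proves the theorem when $T\le C\sqrt\kappa$.

For larger $T$ use the phases of Lemma 6. Now $\theta=1$ and $\mu_k=\alpha/(8\Gamma)$. By Lemma 10, phase $k$ needs at most $C\sqrt\kappa\,v_k^{-(p-2)/(2p)}$ gradients. These costs grow geometrically, so the last completed phase has error at most $\alpha v_k\le C\alpha(\sqrt\kappa/T)^{2p/(p-2)}$. ∎

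## 7. Conclusions and Open Problems

On the balls considered by Garber and Hazan, their gradient-domination hypothesis supports the dimension-free rate $1/T^4$ and no better, even with free projections. Their least-squares example supports exactly $1/T^{4/(2-p)}$ for $p<2$, and linear optimization suffices to attain it. The lower bounds do not apply to strongly convex objectives, for which proximal methods converge linearly.

Several questions remain. The methods of Theorems 1(a) and 4 use proximal subproblems. Can they be replaced by methods with one linear optimization per gradient? The proof of Theorem 3 extends to Schatten balls with $p>2$, but Lemma 10 works coordinate by coordinate. Is $2p/(p-2)$ still the optimal exponent there? Finally, our lower bounds require $\kappa\ge100$. We do not know the optimal rates when $\kappa$ is close to $1$.

## Appendix A. Proof of Lemma 1

**Standard balls.** Unit vectors $g,g'$ of the dual norm satisfy Clarkson's inequality

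$$\Big\|\frac{g+g'}2\Big\|_*^q+\Big\|\frac{g-g'}2\Big\|_*^q\le1. \tag{11}$$

For $\ell_q$ this is due to Clarkson (1936), and for Schatten norms to McCarthy (1967). For group norms, start from Clarkson's scalar inequality

$$(|a+b|^q+|a-b|^q)^{1/q}\le2^{1/q}(|a|^p+|b|^p)^{1/p}.$$

By Minkowski's inequality, applied once on each side, it passes from a normed space $X$ to $\ell_r(X)$ whenever $p\le r\le q$. Both exponents of the dual group norm lie in $[2,q]$, so (11) follows. In particular the dual norm is strictly convex, and so $\omega$ is differentiable.

Let $a=\|x\|$ and $b=\|z\|$. By continuity we may assume that both are positive. Write $\nabla\omega(x)=ag$ and $\nabla\omega(z)=bg'$ with unit vectors $g,g'$, and let $\delta=\|g-g'\|_*$. By (11),

$$1+g'\cdot\frac xa\le\|g+g'\|_*\le2-\frac2q\Big(\frac\delta2\Big)^q.$$

Hence

$$B:=B(x,z)=\frac{(a-b)^2}2+ab\Big(1-g'\cdot\frac xa\Big)\ge\frac{(a-b)^2}2+\frac{2ab}q\Big(\frac\delta2\Big)^q.$$

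Since $a,b\le1$ and $q\ge2$, we have $|a-b|^q\le(a-b)^2$ and $\min\{a,b\}^q\le ab$. Therefore

$$\|ag-bg'\|_*\le|a-b|+\min\{a,b\}\,\delta\le\big(2^{1/q}+2(q/2)^{1/q}\big)B^{1/q}\le4B^{1/q}.$$

**$\ell_p$ balls with $p>2$.** Here $B(x,z)$ equals the Bregman divergence of $\omega^*(G)=\|G\|_q^q/q$ between $\nabla\omega(z)$ and $\nabla\omega(x)$. Both points lie in the unit $\ell_q$ ball. Let $\Delta$ be their difference. Along the segment joining them, the derivative of $\omega^*$ is absolutely continuous. At almost every point $G$ of the segment, Hölder's inequality bounds the second derivative:

$$(q-1)\sum_{i:\,\Delta_i\ne0}|G_i|^{q-2}\Delta_i^2\ \ge\ (q-1)\|G\|_q^{q-2}\|\Delta\|_q^2\ \ge\ \frac{\|\Delta\|_q^2}{p-1}.$$

Integrating twice gives $\|\Delta\|_q^2\le2(p-1)B(x,z)$. ∎
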